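# Robust Storage from a Local Exchange Rule: High-Order Hopfield Networks Without Product Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Which hypergraphs of interactions give a Hopfield network that corrects errors? The known general criterion covers interactions of order $o(\log N)$ among $N$ neurons. We give a local criterion that reaches order $cN/\log N$. Suppose that the neurons are split into groups, that a hyperedge occupies at most a fraction $1/\kappa$ of each group, and that each of its neurons can be exchanged for a fixed positive fraction of its group. If $\kappa\ge C\log N$, one update corrects random, possibly correlated, errors at rate $c\log\kappa/\log N$. When $\kappa=o(N)$ and hyperedges have size of order $N/\kappa$, the robust capacity is the minimum degree to the power $1+o(1)$. Over this class of networks and correlated errors, the tolerated rate is optimal up to a constant factor. Behind these results is a parity theorem. It determines, up to constants in the exponent, the dimensions in which two independent locally stable random sets must intersect evenly more often than oddly.

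## 1 Introduction

Many-body interactions raise the storage capacity of the Hopfield network [11] far above the number of neurons [19, 15, 6]. Dohmatob [7] proposed to treat the hypergraph of interactions, or *skeleton*, as a design variable, and to derive the properties of the memory from its combinatorics.

For corrupted cues, [7] has two results in this direction. Its Theorem D.1 treats all "smooth" skeletons of order $o(\log N)$, and so certifies at most $\exp(o(\log^2N))$ memories. Its Theorem 4.3 reaches $\exp(cN\log\log N/\log N)$ memories for the Product-of-Sums Hopfield network (PSHN), whose signal factorizes.

The obstacle to a general theorem is cancellation. The signal at a neuron is a polynomial in random signs, and it is exponentially small in the order compared with its number of terms. Beyond order about $\sqrt N$ it is not concentrated around its mean, even for the PSHN. We show that its sign can nevertheless be controlled. Our contributions are the following.

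- *A Parity Theorem.* Call a random subset of $[N]$ $\alpha$-stable if adding an element to any outcome multiplies its probability by at most $\alpha$. For small $\alpha,\beta$, independent $\alpha$-stable and $\beta$-stable sets intersect evenly with probability above $1/2$ whenever
$$\log N\le c\min\{\alpha^{-1}\log(1/\beta),\ \beta^{-1}\log(1/\alpha)\}.$$
This is sharp up to the value of $c$ (Theorem 3.1).
- *Capacity from a Local Rule.* We bound the robust capacity of all skeletons that satisfy the exchange rule above (Theorem 4.1). With hyperedges of size of order $N/\kappa$, they store:
  - $\exp(\Omega(N^{1-\gamma}\log N))$ memories at a small constant error rate, if $\kappa=N^\gamma$ with $0<\gamma<1$;
  - $\exp(\Omega(N\log\log N/\log N))$ memories at error rate $c\log\log N/\log N$, if $\kappa=C\log N$.
- *Sharpness.* The rate $\log\kappa/\log N$ cannot be improved when errors may be correlated (Theorem 4.2). The smoothness condition of [7] alone does not keep the signal positive at high order (Proposition 4.1).

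Earlier work is discussed in Appendix A. Logarithms are natural unless a base is shown, and constants are not optimized.

## 2 Flexible Hopfield Networks

**The Network.** We use the model of [7]. A skeleton is a family $\mathfrak S$ of subsets of $[N]$, called hyperedges. Put
$$\partial_n\mathfrak S:=\{\sigma\setminus\{n\}: n\in\sigma\in\mathfrak S\},\qquad d(n):=|\partial_n\mathfrak S|,\qquad \underline d:=\min_n d(n).$$
We assume $N\ge2$ and $\underline d\ge1$. The memories $x^{(1)},\dots,x^{(M)}$ are independent and uniform in $\{\pm1\}^N$. With $y_s:=\prod_{i\in s}y_i$, the update rule is
$$T_n(y):=\operatorname{sign}\Big(\sum_{\mu=1}^M x^{(\mu)}_n\sum_{s\in\partial_n\mathfrak S}x^{(\mu)}_sy_s\Big).$$
Ties count as errors.

**The Corruption.** The cue $y$ is obtained from $x^{(1)}$ by flipping a random set $X$ of neurons. The pair $(x^{(1)},X)$ is independent of the other memories.

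**Definition 2.1.** *A function $f:2^{[N]}\to[0,\infty)$ is $\theta$-stable if $f(S\cup\{i\})\le\theta f(S)$ whenever $i\notin S$. A corruption has rate at most $\theta$ if the law of $X$ is $\theta$-stable.*

Independent flips with probability $p$ have rate $p/(1-p)$. The corruption in [7, Definition 4.1] sets $\ell=\lfloor\theta N\rfloor$ random coordinates to $-1$. There $\mathbb P(X=S)=2^{-\ell}\binom{\ell}{|S|}/\binom N{|S|}$. Adding an element multiplies this by $(\ell-|S|)/(N-|S|)\le\theta$, so that corruption has rate at most $\theta$.

The *robust capacity* $M^*$ is the largest $M$ for which $\mathbb P(T(y)=x^{(1)})\ge0.99$, or zero if there is none. We have $T_n(y)x_n^{(1)}=\operatorname{sign}(A_n+Z_n)$, where the signal and the crosstalk are
$$A_n:=\sum_{s\in\partial_n\mathfrak S}(-1)^{|s\cap X|},\qquad Z_n:=x_n^{(1)}\sum_{\mu=2}^Mx_n^{(\mu)}\sum_{s\in\partial_n\mathfrak S}x_s^{(\mu)}y_s.$$

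**The Exchange Rule.**

**Definition 2.2.** *Let $0<\varepsilon\le1\le\kappa$. A skeleton is $(\varepsilon,\kappa)$-flexible if $[N]$ has a partition into groups of size at least $\kappa$ such that, for every hyperedge $\sigma$ and every group $G$:*

*(A) $|\sigma\cap G|\le|G|/\kappa$;*

*(B) for each $i\in\sigma\cap G$, at least $\varepsilon|G|$ neurons $j\in G\setminus(\sigma\setminus\{i\})$ satisfy $(\sigma\setminus\{i\})\cup\{j\}\in\mathfrak S$.*

Here are some examples.

- The PSHN skeleton consists of all transversals of groups of size $\kappa$. It is $(1,\kappa)$-flexible.
- Dilute the PSHN in any way, provided that each choice of neurons from all groups but one keeps either no completion or at least $\varepsilon\kappa$ completions. The result is $(\varepsilon,\kappa)$-flexible. Proper $\kappa$-colourings of a graph of maximum degree $(1-\varepsilon)\kappa$ are an instance.
- The complete and the full simplicial skeletons of order $q\le N/2$ are $(1/2,N/q)$-flexible, with a single group.
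- So are the independent $q$-sets of any graph on the neurons whose maximum degree $\Delta$ satisfies $q(\Delta+1)\le N/2$.

Any union of $(\varepsilon,\kappa)$-flexible skeletons with the same groups is $(\varepsilon,\kappa)$-flexible. No symmetry, expansion or decay of correlations is assumed.

## 3 A Parity Theorem

For functions on $2^{[N]}$, write
$$\hat b(X):=\sum_Sb(S)(-1)^{|S\cap X|},\qquad\langle f,g\rangle:=\sum_Sf(S)g(S).$$
If $a$ and $b$ are the laws of two independent sets, then $\langle a,\hat b\rangle$ is the probability that their intersection is even minus the probability that it is odd.

**Theorem 3.1.** *Let $N\ge2$ and $0<\alpha,\beta\le1/100$. Suppose that*
$$\max\{\alpha N^{600\beta},\ \beta N^{600\alpha}\}\le1/100,\tag{1}$$
*and let $b\ne0$ be $\beta$-stable.*

*(i) Every $\alpha$-stable $a\neq0$ satisfies $\langle a,\hat b\rangle>0$.*

*(ii) If the law of $X$ is $(\alpha/3)$-stable, then with probability at least $1-15N^{-4}$,*
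$$\hat b(X)\ge\tfrac12(1-4\beta)^{|X|}\,b(\emptyset).$$

*Conversely, if $\max\{\alpha N^{\beta/5},\beta N^{\alpha/5}\}\ge1$, there are an $\alpha$-stable $a$ and a $\beta$-stable $b$ with $\langle a,\hat b\rangle<0$.*

For example, take any simplicial complex, and let $b(S)=\beta^{|S|}$ on its faces and $b(S)=0$ elsewhere. Part (ii) says that its weighted face count stays positive when a sparse random set of vertices changes sign. This includes the independence polynomial of every hypergraph, with no bound on the degrees.

## 4 Analysis of Storage Capacity

### 4.1 Bounds for Flexible Skeletons

**Theorem 4.1.** *Let $\mathfrak S$ be $(\varepsilon,\kappa)$-flexible with $\varepsilon\kappa\ge10^5\log N$. Let the corruption have rate at most*
$$\theta_0:=10^{-5}\,\varepsilon\,\frac{\log(\varepsilon\kappa)}{\log N}.$$

*(i) With probability at least $1-16N^{-3}$, every neuron has $A_n\ge\frac12e^{-12N/(\varepsilon\kappa)}d(n)$.*

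*(ii) If $M\le N^{-2}e^{-24N/(\varepsilon\kappa)}\,\underline d$, then $\mathbb P(T(y)=x^{(1)})\ge1-8/N$.*

*(iii) If $M>4\underline d$, then $\mathbb P(T(y)=x^{(1)})\le11/12$. This part holds for every skeleton and every corruption.*

**Corollary 4.1.** *In Theorem 4.1, fix $\varepsilon$ and let $N\to\infty$ with $\kappa=o(N)$. Suppose that every neuron lies in a hyperedge of size at least $q=\Omega(N/\kappa)$. Then*
$$\log M^*=(1+o(1))\log\underline d\ \ge\ (1-o(1))\,q\log\kappa .$$

Taking $\kappa=N^\gamma$ with $0<\gamma<1$ gives $M^*=\exp(\Omega(N^{1-\gamma}\log N))$ at every constant rate below $10^{-5}\varepsilon\gamma$. Taking $\kappa=\lceil10^5\varepsilon^{-1}\log N\rceil$ gives $M^*=\exp(\Omega(N\log\log N/\log N))$ at rate $10^{-5}\varepsilon\log\log N/\log N$.

### 4.2 Sharpness

**Theorem 4.2.** *Let $N\to\infty$, let $\kappa=\kappa(N)\ge2$ be an integer, and let $48\log\kappa/\log N\le\theta\le1$. There are a $(1/3,\kappa)$-flexible skeleton and a correlated corruption of rate at most $\theta$ for which even a single stored memory is retrieved with probability $o(1)$. For this network $M^*=0$ when $N$ is large.*

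Thus, for fixed $\varepsilon\le1/3$ and $10^5\varepsilon^{-1}\log N\le\kappa\le N^{1/48}$, the largest rate that all $(\varepsilon,\kappa)$-flexible skeletons tolerate is $\Theta(\log\kappa/\log N)$.

Call a family $K$ *$\kappa$-spread* if each set $S$ lies in at most a fraction $\kappa^{-|S|}$ of its members. Up to a constant factor, Condition D.1(B) of [7] asks that each $\partial_n\mathfrak S$ be $N^{\Omega(1)}$-spread. At high order this property does not control the sign of the signal.

**Proposition 4.1.** *Fix $p\in(0,1/2)$, and let $X$ contain each point independently with probability $p$. For each integer $\kappa\geq 2$ there is a $\kappa$-spread family $K$ on $\kappa^8+\kappa$ points such that $\mathbb P\big(\sum_{s\in K}(-1)^{|s\cap X|}<0\big)\to p$ as $\kappa\to\infty$.*

## 5 Concluding Remarks

Quasi-exponential capacity with error correction does not require a factorized energy. A condition that is checked one exchange at a time suffices, and the capacity is then determined, on the logarithmic scale, by the minimum degree.

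One question remains open. Theorem 4.2 uses correlated errors. We do not know whether all flexible skeletons with $\kappa=C\log N$ tolerate a constant rate of independent errors, as the PSHN does. In particular, for the undiluted PSHN the corruption level allowed in [7] is higher than ours.

# Appendix

## A Related Work

The model, the question and the closest results are from [7], which builds on the simplicial networks of [5]. Exponential capacity is known for particular energies [6, 17]. Recent analyses treat specific models of fixed order [10, 18] or of logarithmic order [16]. We know of no earlier criterion for general skeletons at the orders considered here.

| Result | Skeletons | Order | Error rate | Lower bound on $\log M^*$ |
|---|---|---|---|---|
| [7, Thm D.1] | all smooth | $o(\log N)$ | constant | $o(\log^2N)$ |
| [7, Thm 4.3] | PSHN | $cN/\log N$ | constant | $cN\log\log N/\log N$ |
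| Corollary 4.1 | all flexible, $\kappa=N^\gamma$ | $\Theta(N^{1-\gamma})$ | $c\gamma$ | $c\gamma N^{1-\gamma}\log N$ |
| Corollary 4.1 | all flexible, $\kappa=C\log N$ | $\Theta(N/\log N)$ | $c\log\log N/\log N$ | $cN\log\log N/\log N$ |

*Table 1: Guarantees for one-step retrieval, with $\varepsilon$ fixed. The last two rows allow correlated errors.*

Polynomial concentration inequalities [14, 21] lose factors at least exponential in the degree. If variables are erased rather than negated, there is no cancellation, and the spread lemma [1, 9] shows that logarithmic spread keeps the sum positive. Proposition 4.1 rules out the direct analogue for signs. Theorem 3.1 gives an analogue under a hereditary form of spread.

Signs of random partition functions have been studied for directed paths [2]. Related zero-freeness results are known for permanents [8] and tensor networks [12] with biased entries. Deterministic zero-free regions [22, 3] typically require bounded degrees or weak interactions, which Theorem 3.1 does not.

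Definition 2.1 is the discrete form of local stability for point processes [13]. The plan of proving a two-point inequality and iterating over coordinates comes from hypercontractivity [4]. Tracking all derivatives with geometric weights is in the spirit of [14].

## B Proof of Theorem 3.1: Parity of Stable Sets

We compute $\hat b$ one coordinate at a time, and after each step we restore stability by adding mass. We do the same to $a$, taking the coordinates in the opposite order. Suitable norms are almost unaffected by the added mass. They give two chains of inequalities in opposite directions, which together force the added mass to be negligible.

### B.1 A Two-Point Inequality

**Lemma B.1.** *Let $m\ge2$ be even and let $\|\cdot\|$ be the $\ell^m$ norm. Let $u,v$ be real vectors with $\|v\|\le\tau\|u\|$, where $\tau\le1/25$. If $g_1\ge0$ and $g_0\ge4e^{17m\tau}g_1$, then*
$$g_0\|u+v\|+g_1\|u-v\|\le(g_0+g_1)\|u\|+(g_0-g_1)\|v\|.$$

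*Proof.* We may assume $\|u\|=1$ and $t:=\|v\|>0$. Put $w:=v/t-u$ and $f(r):=\|u+rw\|^m$, so that $f(0)=f(1)=1$. With $s:=t/(1-t)\le1/24$ and $s':=t/(1+t)$,
$$u-v=(1-t)(u-sw),\qquad u+v=(1+t)(u+s'w).$$
Since $x^{1/m}\le1+(x-1)/m$, it suffices to prove
$$g_1(1-t)\big(f(-s)-1\big)\le g_0(1+t)\big(1-f(s')\big).\tag{2}$$

The function $f$ is convex. Let $J:=\int_s^1(1-r)f''(r)\,dr$ and $J_0:=\int_{-s}^sf''(r)\,dr$. Taylor's formula and $f(0)=f(1)=1$ give
$$1-f(s')=\int_0^1\min(r,s')\big(1-\max(r,s')\big)f''(r)\,dr\ge s'J,$$
$$f(-s)-1=s\int_0^1(1-r)f''(r)\,dr+\int_{-s}^0(r+s)f''(r)\,dr\le s(J+J_0).$$

We claim that $J_0\le e^{16ms}\int_s^{5/8}f''$. Since $f''$ is a nonnegative combination of functions $(r-r_0)^{m-2}$, it is enough to treat one of them.

- If $r_0\ge1/4$, shift $[-s,s]$ to the right by $2s$. The distance to $r_0$ stays at least $1/8$, so it shrinks by a factor of at most $1+16s$.
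- If $r_0<1/4$, shift $[-s,s]$ to the right by $1/2+2s$. The distance to $r_0$ increases.

Both shifted intervals lie in $[s,5/8]$, which proves the claim. Hence
$$J+J_0\le\big(1+\tfrac83e^{16ms}\big)J\le4e^{17m\tau}J.$$
As $(1-t)s=(1+t)s'=t$, inequality (2) follows. □

### B.2 Closures and Norms

Let $m$ be the even integer in $[6\log_2N,\,6\log_2N+2)$, and put $\eta:=(1+2^{-m})^{1/m}$. For $S\not\ni i$, define
$$(H_if)(S):=f(S)+f(S\cup\{i\}),\qquad(H_if)(S\cup\{i\}):=f(S)-f(S\cup\{i\}).$$
Each $H_i$ is symmetric, and $H_1\cdots H_Nb=\hat b$.

Fix $0<\gamma\le1/100$ and $I\subseteq[N]$. The *closure* of $f\ge0$ is
$$(C_I^\gamma f)(S):=\max_{R\subseteq I\setminus S}(4\gamma)^{-|R|}f(S\cup R).$$
It dominates $f$, and it satisfies the $4\gamma$-stability inequality in every coordinate of $I$.

For $F:2^{[N]}\to\mathbb R^D$, write $|F(S)|^m:=D^{-1}\sum_{j\le D}F_j(S)^m$. Define a function $\|F\|_I^\gamma$ on $2^{[N]}$ by
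$$\|F\|_I^\gamma(S):=\Big(\sum_{R\subseteq I\setminus S}\ \sum_{R'\subseteq S\setminus I}(2\gamma)^{-m|R|}\,3^{-m|R'|}\,\big|F\big((S\cup R)\setminus R'\big)\big|^m\Big)^{1/m}.\tag{3}$$
The superscript $\gamma$ is a parameter, not a power. Directly from (3),
$$\|F\|^\gamma_I\ge|F|,\qquad\|F\|^\gamma_\emptyset(S\cup\{i\})\ge\tfrac13\|F\|^\gamma_\emptyset(S).\tag{4}$$

**Lemma B.2.** *If $f$ is $\gamma$-stable, then $\|f\|^\gamma_{[N]}\le\eta^Nf$. For every $f\ge0$, we have $\|C_I^\gamma f\|_I^\gamma\le\eta^{|I|}\|f\|_I^\gamma$.*

*Proof.* For the first claim, the term of (3) indexed by $R$ is at most $2^{-m|R|}f(S)^m$. Summing over $R$ gives the bound.

For the second, bound the $m$-th power of the maximum in the closure by the sum of the $m$-th powers, and substitute in (3). The term $f((S\cup V)\setminus R')^m$, for $V\subseteq I\setminus S$, then has coefficient
$$3^{-m|R'|}\big((2\gamma)^{-m}+(4\gamma)^{-m}\big)^{|V|}=\eta^{m|V|}\,3^{-m|R'|}(2\gamma)^{-m|V|}.\qquad\square$$

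**Lemma B.3.** *Let $i\in I$. Suppose that $g\ge0$ satisfies $g(S)\ge4e^{68m\gamma}g(S\cup\{i\})$ for all $S\not\ni i$. Then every $F$ satisfies*
$$\big\langle g,\|H_iF\|^\gamma_{I\setminus\{i\}}\big\rangle\le\eta\,\big\langle H_ig,\|F\|^\gamma_I\big\rangle .$$

*Proof.* Fix $S\not\ni i$, and put $S^+:=S\cup\{i\}$, $g_0:=g(S)$ and $g_1:=g(S^+)$. We compare the contributions of the pair $S,S^+$ to the two sides.

Let $u$ be the vector with entries
$$D^{-1/m}(2\gamma)^{-|R|}3^{-|R'|}F_j\big((S\cup R)\setminus R'\big),\qquad R\subseteq I\setminus S^+,\quad R'\subseteq S\setminus I,\quad j\le D.$$
Let $v$ be the same vector with $i$ added to each argument of $F$. Then
$$\|F\|_I^\gamma(S)=\big(\|u\|^m+(2\gamma)^{-m}\|v\|^m\big)^{1/m}=:\rho,\qquad\|F\|_I^\gamma(S^+)=\|v\|,$$
$$\|H_iF\|^\gamma_{I\setminus\{i\}}(S)=\|u+v\|,\qquad\|H_iF\|^\gamma_{I\setminus\{i\}}(S^+)=\big(\|u-v\|^m+3^{-m}\|u+v\|^m\big)^{1/m}=:\rho'.$$
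We must show that
$$g_0\|u+v\|+g_1\rho'\le\eta\big[(g_0+g_1)\rho+(g_0-g_1)\|v\|\big].$$

If $\|v\|\le4\gamma\|u\|$, then $\|u+v\|\le\frac32\|u-v\|$, so $\rho'\le\eta\|u-v\|$. Apply Lemma B.1 with $\tau=4\gamma$ and use $\|u\|\le\rho$.

Otherwise $\|u\|+\|v\|\le\|v\|/(2\gamma)\le\rho$. The left side is then at most $\eta(g_0+g_1)\rho$, and $g_0\ge g_1$. □

### B.3 Two Chains of Inequalities

Let $J_i:=[N]\setminus[i]$. Starting from $b_N=\bar b_N:=b$ and $\bar a_0:=a$, define for $1\le i\le N$
$$b_{i-1}:=H_ib_i,\qquad\bar b_{i-1}:=C^\beta_{[i-1]}H_i\bar b_i,\qquad\bar a_i:=C^\alpha_{J_i}H_i\bar a_{i-1}.$$
By induction, $\bar b_i$ is nonnegative and $4\beta$-stable in the coordinates of $[i]$. Likewise $\bar a_i$ is nonnegative and $4\alpha$-stable in those of $J_i$. In particular, the closures are only applied to nonnegative functions.

We have $b_0=\hat b$. Also $\bar b_{i-1}(S)\ge(1-4\beta)^{\mathbf 1[i\in S]}\,\bar b_i(S\setminus\{i\})$, so
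$$\bar b_0(X)\ge(1-4\beta)^{|X|}b(\emptyset)>0.\tag{5}$$

For $\gamma\le1/100$ we have $e^{68m\gamma}\le4N^{600\gamma}$. Thus (1) gives $16\beta e^{68m\alpha}\le1$ and $16\alpha e^{68m\beta}\le1$. Lemma B.3 therefore applies in coordinate $i$ both to $(g,\gamma)=(\bar b_i,\alpha)$ and to $(g,\gamma)=(\bar a_{i-1},\beta)$. Set
$$\Lambda:=\eta^{N^2+N},\qquad Q:=\langle\bar a_N,b\rangle .$$

**First Chain.** By Lemmas B.2 and B.3, and since $H_i\bar b_i\le\bar b_{i-1}$,
$$\big\langle\bar b_i,\|\bar a_i\|^\alpha_{J_i}\big\rangle\le\eta^{N-1}\big\langle\bar b_i,\|H_i\bar a_{i-1}\|^\alpha_{J_i}\big\rangle\le\eta^N\big\langle\bar b_{i-1},\|\bar a_{i-1}\|^\alpha_{J_{i-1}}\big\rangle .$$
Iterate this, using (4) at $i=N$ and the stability of $a$ at $i=0$. We obtain
$$Q\le\Lambda\langle a,\bar b_0\rangle.\tag{6}$$

**Second Chain.** Let $F_i:=(\bar b_i,b_i)$, with values in $\mathbb R^2$, and let $\Phi_i:=\|F_i\|^\beta_{[i]}$. Let $e_i:=\bar a_i-H_i\bar a_{i-1}\ge0$ be the mass added at step $i$.

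The $m$-th power of (3) is an average over components, so Lemma B.2 gives $\Phi_{i-1}\le\eta^{N-1}\|H_iF_i\|^\beta_{[i-1]}$. Lemma B.3 then gives $\langle\bar a_{i-1},\Phi_{i-1}\rangle\le\eta^N\langle\bar a_i-e_i,\Phi_i\rangle$. Consequently
$$\langle\bar a_{i-1},\Phi_{i-1}\rangle+\langle e_i,\Phi_i\rangle\le\eta^N\langle\bar a_i,\Phi_i\rangle .$$
Iterating and using $\Phi_N\le\eta^Nb$, we get
$$\langle a,\Phi_0\rangle+\sum_{i=1}^N\langle e_i,\Phi_i\rangle\le\Lambda Q.\tag{7}$$

**Combining the Chains.** By the symmetry of $H_i$,
$$\langle\bar a_{i-1},b_{i-1}\rangle=\langle\bar a_i,b_i\rangle-\langle e_i,b_i\rangle .$$
Sum over $i$, and use $|b_i|\le2\Phi_i$ and (7):
$$\langle a,\hat b\rangle\ge Q-2\sum_i\langle e_i,\Phi_i\rangle\ge2\langle a,\Phi_0\rangle-(2\Lambda-1)Q.$$
Our choice of $m$ gives $(2\Lambda-1)\Lambda\le\Lambda^3\le\exp(\tfrac34N^{-4})\le1+N^{-4}$. Together with (6), this yields
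$$\big\langle a,\ 2\Phi_0-\bar b_0-\hat b\big\rangle\le N^{-4}\langle a,\bar b_0\rangle.\tag{8}$$
This holds for every $\alpha$-stable $a$, while $\Phi_0$ and $\bar b_0$ depend only on $b$. By (4) and the power mean inequality,
$$\Phi_0\ge\sqrt{(\bar b_0^2+\hat b^2)/2}.\tag{9}$$

### B.4 Proof of Parts (i) and (ii)

By (9), $2\Phi_0\ge\sqrt2\,\bar b_0$. So (8) and (5) give
$$\langle a,\hat b\rangle\ge(\sqrt2-1-N^{-4})\langle a,\bar b_0\rangle>0,$$
which is (i).

For (ii), let $\nu$ be the law of $X$. By (4), the function $a:=\nu/\Phi_0$ is $\alpha$-stable. For this choice, (8) gives
$$\mathbb E\Big[2-\frac{\bar b_0(X)+\hat b(X)}{\Phi_0(X)}\Big]\le\sqrt2\,N^{-4}.$$
The integrand is nonnegative by (9). The function $r\mapsto(1+r)/\sqrt{(1+r^2)/2}$ is increasing for $r\le1$ and is below $1.9$ at $r=1/2$. Hence the integrand exceeds $1/10$ whenever $\hat b(X)\le\bar b_0(X)/2$. Markov's inequality and (5) complete the proof. □

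### B.5 Proof of the Converse

The pairing $\langle a,\hat b\rangle$ is symmetric in $a$ and $b$, so assume $N\ge\beta^{-5/\alpha}$. Let $r:=\lceil3/\alpha\rceil$ and $L:=\lfloor N/r\rfloor$. Then
$$N\ge\beta^{-3r/2}\ge(9/\beta)^r\ge3r(3/\beta)^r,$$
so $L>2(3/\beta)^r$.

Take $L$ disjoint clusters of $r$ points. Both functions will be supported on subsets of their union. Let $a(X):=\alpha^{|X|}$ if $X$ meets each cluster at most once, and $a(X):=0$ otherwise. Let $b(S):=(\beta/2)^{|S|}$, doubled if $S$ contains at least one whole cluster. These functions are $\alpha$-stable and $\beta$-stable, respectively.

Within one cluster, let $P$ be the sum of $\alpha^{|X|}(\beta/2)^{|S|}(-1)^{|X\cap S|}$ over all $S$ and all $X$ with $|X|\le1$. Then $0<P\le(1+r\alpha)(1+\beta/2)^r$. Omitting the terms in which $S$ is the whole cluster changes the sum to
$$P'=P+(r\alpha-1)(\beta/2)^r\ge P\big(1+\tfrac12(\beta/3)^r\big).$$
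Therefore $\langle a,\hat b\rangle=2P^L-(P')^L<0$. □

## C Proof of Theorem 4.1: Capacity of Flexible Skeletons

Put $\beta:=2/(\varepsilon\kappa)$. Call $U\subseteq[N]$ *thin* if $|U\cap G|\le\varepsilon|G|/2$ for every group $G$.

**Lemma C.1.** *If $U$ is thin, then for each neuron $n$ the function $b(S):=|\{s\in\partial_n\mathfrak S:s\cap U=S\}|$ is $\beta$-stable.*

*Proof.* Let $i\notin S$. We may assume $S\cup\{i\}\subseteq U$, since otherwise $b(S\cup\{i\})=0$. Let $G$ be the group of $i$.

For each $s$ counted by $b(S\cup\{i\})$, apply (B) to the hyperedge $s\cup\{n\}$. At least $\varepsilon|G|/2$ of the replacements $j$ lie outside $U$. Each gives a set $s'=(s\setminus\{i\})\cup\{j\}$ counted by $b(S)$. A given $s'$ arises at most $|s'\cap G|\le|G|/\kappa$ times, by (A). Hence
$$b(S\cup\{i\})\,\varepsilon|G|/2\le b(S)\,|G|/\kappa.\qquad\square$$

### C.1 Controlling the Signal

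Form $U\supseteq X$ by adding each other neuron independently with probability $\lambda:=\varepsilon/8$. Since $\varepsilon\kappa\le N$, we have $\theta_0\le10^{-5}\varepsilon\le\lambda$.

Stability gives $\mathbb P(R\subseteq X)\le\theta_0^{|R|}$ for every $R$. Hence $\mathbb P(R\subseteq U)\le(\theta_0+\lambda)^{|R|}$, and
$$\mathbb E\,2^{|U\cap G|}=\sum_{R\subseteq G}\mathbb P(R\subseteq U)\le e^{\varepsilon|G|/4}.$$
By Markov's inequality, $\mathbb P(|U\cap G|>\varepsilon|G|/2)\le e^{-\varepsilon\kappa/11}$. So $U$ is thin with probability at least $1-N^{-3}$.

Condition on a thin $U$. If $\nu$ is the original law of $X$, its conditional law is proportional to $\nu(X)\lambda^{-|X|}\mathbf 1[X\subseteq U]$. This is $(\alpha/3)$-stable for $\alpha:=24\theta_0/\varepsilon$. Condition (1) holds, because
$$\alpha N^{600\beta}\le24\cdot10^{-5}e^{0.012}\le\frac1{100},\qquad\beta N^{600\alpha}=2(\varepsilon\kappa)^{0.144-1}\le\frac1{100}.$$

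Fix $n$ and take $b$ from Lemma C.1. Since $X\subseteq U$, we have $A_n=\hat b(X)$. Stability gives $d(n)=\sum_Sb(S)\le(1+\beta)^Nb(\emptyset)$. By Theorem 3.1(ii), except with conditional probability $15N^{-4}$,
$$A_n\ge\frac12\Big(\frac{1-4\beta}{1+\beta}\Big)^Nd(n)\ge\frac12e^{-6\beta N}d(n).$$
A union bound over $n$ proves (i).

### C.2 Controlling the Crosstalk

Given $x^{(1)}$ and $y$, the crosstalk $Z_n$ is a sum of $M-1$ independent symmetric variables bounded by $d(n)$. Each has variance $d(n)$, since distinct monomials are orthogonal. Under the hypothesis of (ii), Chebyshev's inequality gives
$$\mathbb P\big(|Z_n|\ge\tfrac12e^{-6\beta N}d(n)\big)\le\frac{4Me^{12\beta N}}{d(n)}\le\frac4{N^2}.$$
Together with (i), this bounds the failure probability by $16N^{-3}+4/N\le8/N$, which proves (ii).

For (iii), take $n$ with $d(n)=\underline d$. Then $V:=\mathbb EZ_n^2=(M-1)\underline d\ge4\underline d^2$, and
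$$\mathbb EZ_n^4\le3V^2+\underline d^2V\le\tfrac{13}4V^2.$$
The Paley–Zygmund inequality gives $\mathbb P(Z_n^2>V/4)\ge1/6$. By symmetry, $Z_n<-\underline d$ with probability at least $1/12$. Since $A_n\le\underline d$, retrieval fails on this event. □

### C.3 Proof of Corollary 4.1

For each $n$, choose $s\in\partial_n\mathfrak S$ with $|s|\ge q-1$. This set is thin by (A). Lemma C.1 with $U=s$ gives
$$d(n)\ge b(\emptyset)\ge\beta^{-|s|}b(s)\ge(\varepsilon\kappa/2)^{q-1}.$$
Since $q\to\infty$ and $\kappa\to\infty$, it follows that $\log\underline d\ge(1-o(1))\,q\log\kappa$. Both $N/\kappa$ and $\log N$ are $o(q\log\kappa)$. Parts (ii) and (iii) of Theorem 4.1 now give the result. □

## D Proof of Theorem 4.2: Optimality of the Error Rate

Let $r:=\lceil3/\theta\rceil\le4/\theta$, and put
$$w:=(2\kappa+1)^{-r},\qquad L:=\Big\lfloor\frac{N-3\kappa}{r(2\kappa+1)}\Big\rfloor .$$
Since $2\kappa+1\le\kappa^3$, we have $r(2\kappa+1)\le1/w\le N^{1/4}$. Hence $Lw\to\infty$.

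**The Skeleton.** There are three kinds of groups.

- There are $Lr$ *main* groups, arranged in $L$ clusters of $r$ groups. Each has $\kappa$ red neurons, $\kappa$ blue neurons and one special neuron.
- One *parity* group has $\kappa$ red and $\kappa$ blue neurons.
- One uncoloured *output* group holds the remaining neurons, of which there are at least $\kappa$.

A transversal of the groups is a hyperedge if it has an even number of red neurons, or if it contains all $r$ special neurons of some cluster.

In a main or parity group, any neuron of a hyperedge can be replaced by each of the $\kappa$ neurons whose colour makes the red count even. The output neuron can be replaced freely. So the skeleton is $(1/3,\kappa)$-flexible.

**The Corruption.** Treat the clusters independently. In each one, flip nothing with probability $1/(1+r\theta)$, and otherwise flip one uniformly chosen special neuron. This law is $\theta$-stable, and each cluster is hit with probability at least $3/4$.

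**The Signal.** Let $z_c=-1$ if cluster $c$ is hit and $z_c=1$ otherwise. The signed number of transversals of that cluster is
$$P_c=(2\kappa+z_c)(2\kappa+1)^{r-1}>0.$$
The all-special transversal contributes $z_c$ to it.

A transversal of the main groups admits $2\kappa$ parity neurons if it is all-special on some cluster, and $\kappa$ otherwise. So every output neuron $n$ has
$$A_n=\kappa\Big(\prod_cP_c\Big)\Big(2-\prod_c\big(1-z_c/P_c\big)\Big).$$
The factor $1-z_c/P_c$ is at least $1+w$ for a cluster that is hit, and equals $1-w$ otherwise. With probability $1-o(1)$, at least $2L/3$ clusters are hit. For large $N$, the last product is then at least
$$\big((1+w)^2(1-w)\big)^{L/3}\ge(1+w/2)^{L/3}>2.$$

Thus $A_n<0$ with probability $1-o(1)$, which proves the claim for a single memory. For any $M$, the crosstalk is conditionally symmetric, so retrieval has probability at most $1/2+o(1)$. □

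## E Proof of Proposition 4.1: Spread Is Not Enough

Let $q:=\kappa^6$. For each $j\in[\kappa]$, take a selector point $o_j$ and $q$ groups of size $\kappa$, all disjoint. A member of $K$ consists of one selector $o_j$ and a transversal of its $q$ groups.

A nonempty set $S$ inside the $j$-th part lies in at most a fraction $\kappa^{-1-|S\setminus\{o_j\}|}$ of the members. Other nonempty sets lie in none. So $K$ is $\kappa$-spread.

The signed sum equals $\sum_jz_jW_j$, where $z_j$ is the sign of $o_j$ and $W_j$ is a product of $q$ independent group sums. By Hoeffding's inequality, all group sums are positive with probability $1-o(1)$.

For a group sum $\Sigma$, put $\xi:=\log\max(\Sigma,1)$. By the central limit theorem, $\sqrt\kappa\,\big(\xi-\log((1-2p)\kappa)\big)$ converges to a nondegenerate Gaussian. So for large $\kappa$, the variable $\xi$ has mass at most $1-c$ on every interval of length $\kappa^{-1/2}$, where $c=c(p)>0$.

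The Kolmogorov–Rogozin inequality [20] states that a sum of $q$ independent copies of such a variable has mass $O((cq)^{-1/2})$ on every interval of that length. It therefore has mass
$$O\big(\sqrt{\kappa/q}\,\log\kappa\big)=o(\kappa^{-2})$$
on every interval of length $2\log\kappa$.

By a union bound over pairs, with probability $1-o(1)$ the largest $W_j$ exceeds $\kappa$ times each of the others. The sum then has the sign of the corresponding $z_j$. The selector signs are independent of the $W_j$, so the sum is negative with probability $p+o(1)$. □
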